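# A SHORT PROOF OF THE TAIL EXPANSION FOR COMPOUND SUMS OF LIGHT SUBEXPONENTIAL RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbe, McCormick and Zhang expanded the tail of a compound sum in terms of the derivatives of the tail of one summand. We give a short, self-contained proof of their theorem, by conditioning on all summands but the largest and integrating one deterministic inequality. The summands are nonnegative, their hazard rate $h$ is smoothly varying with negative index, $h(t)\to0$, $th(t)\to\infty$, and their number has an exponential moment. The proof does not need the logarithmic lower bound on $th(t)$ of the original theorem, and it gives a smaller remainder.

**Keywords:** asymptotic expansion, compound sum, hazard rate, regular variation, subexponential distributions.

## 1. Introduction.

This paper gives an elementary proof of the main theorem of Barbe, McCormick and Zhang (2006). Let $X_1,X_2,\ldots$ be independent nonnegative random variables with common distribution function $F$ and tail $\overline F=1-F$. Put $S_0=0$ and $S_n=X_1+\cdots+X_n$, and write $F^{\star n}$ for the distribution of $S_n$. Given a nonnegative integer-valued random variable $N$, independent of the summands, let $G$ be the distribution of $S_N$. For smooth, light subexponential $F$ and light-tailed $N$, the theorem approximates $\overline G$ by a linear combination of $\overline F$ and its derivatives.

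The first term of this expansion is in Embrechts, Goldie and Veraverbeke (1979), and the second is in Omey and Willekens (1987). To reach arbitrary order, Barbe, McCormick and Zhang represent the tail of $F^{\star n}$ by iterated truncated convolution operators. They approximate each of these by a differential operator, and follow the errors through the iteration, uniformly in $n$. Their argument uses six lemmas, Kesten's bound, and several results and proofs from Barbe and McCormick (2004, 2005).

The proof below has no iteration. We remove the largest summand and apply Taylor's formula once. The error is bounded, up to a polynomial factor, by a product of independent random variables with means close to $1$, which gives the uniformity in $n$. No result on subexponential distributions is invoked, not even Kesten's bound. Beyond calculus and elementary probability, we need only Karamata's theorem on integrals of regularly varying functions.

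Two ingredients are borrowed. The identity which removes the largest summand is, apart from a threshold, the one behind the simulation estimator of Asmussen and Kroese (2006). The weight $e^{xh(x)}$, where $h$ is a decreasing hazard rate, comes from Pitman's (1980) criterion for subexponentiality, as does its use in bounding a ratio of tails.

The closest work in method that we know of is that of Asmussen and Kortschak (2012, 2015), who use Taylor expansions of the Asmussen–Kroese estimator to find its error rate for regularly varying and for Weibull tails. Higher-order expansions of compound tails were also obtained by Albrecher, Hipp and Kortschak (2010), who, as we recall, likewise single out the largest summand. We did not have the full texts of these three papers at hand, and we claim no priority for the two refinements mentioned in the abstract. Hernández et al. (2012) separate the largest summand in order to expand quantiles. The contribution here is the reduction of the whole theorem to Lemmas 4.2 and 4.3.

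## 2. Main results.

Suppose that the hazard rate $h=F'/\overline F$ exists ultimately. The standing assumption of Barbe, McCormick and Zhang (2006) is that

$$
h \text{ is regularly varying},\qquad \lim_{t\to\infty}th(t)=\infty,\qquad \lim_{t\to\infty}h(t)=0. \tag{2.1}
$$

They require in addition that

$$
\liminf_{t\to\infty}\, th(t)/\log t>0, \tag{2.2}
$$

which we will not need. We keep their two definitions. An ultimately negative function is called regularly varying if its opposite is.

**Definition.** *We call $h$ smoothly varying of index $\alpha$ and order $m$ when $h^{(m)}$ exists and is continuous near infinity, and is regularly varying of index $\alpha-m$.*

Let $\mathrm D$ denote differentiation, and let $\mu_{K,j}$ be the $j$-th moment of a distribution $K$.

**Definition** (Barbe and McCormick, 2004). *If $K$ has $k$ finite moments, its Laplace character of order $k$ is*

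$$
\mathsf L_{K,k}=\sum_{0\le j\le k}\frac{(-1)^j}{j!}\,\mu_{K,j}\,\mathrm D^j .
$$

The expansion reads as follows, with the understanding that the event $N=0$ contributes nothing to the expectation.

**Theorem 2.1.** *Let $F$ be a distribution on $[0,\infty)$ whose hazard rate satisfies (2.1) and is smoothly varying of index $\alpha\in[-1,0)$ and order $m\ge1$. Suppose that $Ee^{\delta N}$ is finite for some $\delta>0$. Then, for every integer $k$ with $0\le k\le m$,*

$$
\overline G=EN\,\mathsf L_{F^{\star(N-1)},k}\overline F+O(h^{k+1}\overline F)
$$

*at infinity.*

**Remark.** Since $h$ tends to $0$, the remainder is $o(h^k\overline F)$. Thus this statement contains Theorem 2.1 of Barbe, McCormick and Zhang (2006). The coefficients are finite, because $F$ has moments of all orders by Lemma 4.1 below, and $ES_n^j\le n^j\mu_{F,j}$ for $j\ge 1$.

## 3. Examples.

We revisit the two laws of $N$ treated by Barbe, McCormick and Zhang, with summands which their theorem excludes. Let $\overline F(t)=\exp(-(\log t)^\beta)$ for $t\ge1$, where $1<\beta<2$. The hazard rate $h(t)=\beta t^{-1}(\log t)^{\beta-1}$ is smoothly varying of index $-1$ and of every order. It satisfies (2.1) but not (2.2). Note that $\overline F{}'=-h\overline F$ and $\overline F{}''=(h^2-h')\overline F$.

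*Example 1.* If $N$ is Poisson with mean $\lambda$, then $nP(N=n)=\lambda P(N=n-1)$, so the operator in Theorem 2.1 is $\lambda\mathsf L_{G,k}$. For $k=2$ this gives

$$
\overline G/\overline F=\lambda+\lambda^2\mu_{F,1}h+\frac{\lambda^2}{2}\,(\mu_{F,2}+\lambda\mu_{F,1}^2)(h^2-h')+O(h^3).
$$

*Example 2.* If $N$ is geometric on the nonnegative integers with mean $b>0$, its $j$-th factorial moment is $j!\,b^j$. Hence

$$
\overline G/\overline F=b+2b^2\mu_{F,1}h+b^2(\mu_{F,2}+3b\mu_{F,1}^2)(h^2-h')+O(h^3).
$$

## 4. Proof.

The assumptions of Theorem 2.1 are in force throughout. The first lemma collects what we need from smooth variation. Its second part is a variant of Lemma 4.1.1 in Barbe and McCormick (2005), and is proved here afresh.

**Lemma 4.1.** *(i) The hazard rate is ultimately decreasing, and is regularly varying of index $\alpha$.*

*(ii) For $0\le j\le m+1$, we have $\overline F{}^{(j)}=O(h^j\overline F)$.*

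*(iii) For every $p\ge0$, the integral $\int^\infty x^pe^{xh(x)}\,\mathrm dF(x)$ converges at infinity.*

**Proof.** Karamata's theorem (Bingham, Goldie and Teugels, 1989, Proposition 1.5.10) states that if $g$ is regularly varying of index $\rho<-1$, then $g$ is integrable near infinity and $-\int_t^\infty g\sim tg(t)/(\rho+1)$.

Put $g_m=h^{(m)}$, and $g_j(t)=-\int_t^\infty g_{j+1}$ for $j=m-1,\ldots,0$. Then $g_j$ is regularly varying of index $\alpha-j$, and $tg_{j+1}(t)\sim(\alpha-j)g_j(t)$. The function $h-g_0$ has ultimately vanishing $m$-th derivative, so it is ultimately a polynomial. It tends to $0$, so this polynomial is zero. Therefore $g_j=h^{(j)}$. In particular $th'(t)\sim\alpha h(t)$, and (i) follows.

We also obtain $h^{(j)}(t)=O(t^{-j}h(t))$ for $j\le m$, and this is $O(h^{j+1}(t))$ because $th(t)\to\infty$. Part (ii) follows by induction on $j$ from

$$
\overline F{}^{(j+1)}=-(h\overline F)^{(j)}=-\sum_{0\le i\le j}\binom ji h^{(i)}\,\overline F{}^{(j-i)},\qquad 0\le j\le m .
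$$

Finally, the logarithmic derivative of $x^{p+2}e^{xh(x)}\overline F(x)$ is $(p+2+x^2h'(x))/x$. It is ultimately negative, since $x^2h'(x)\sim\alpha xh(x)\to-\infty$. Hence $x^pe^{xh(x)}\overline F(x)=O(x^{-2})$. As $F'=h\overline F\le\overline F$ ultimately, this proves (iii). ∎

Fix $k\le m$ and put $p=k+1$. Choose positive $a$ and $A$ such that, on $[a,\infty)$, the function $h$ is positive, decreasing and $m$ times continuously differentiable, and

$$
|\overline F{}^{(j)}|\le Ah^j\overline F,\qquad 0\le j\le p. \tag{4.1}
$$

These properties persist if $a$ is increased. Write

$$
Q_t(s)=\sum_{0\le j\le k}\frac{(-s)^j}{j!}\,\overline F{}^{(j)}(t)
$$

for the Taylor polynomial of $s\mapsto\overline F(t-s)$, and $x\vee y$ for $\max(x,y)$.

The next lemma is the heart of the proof. Its point is that $s$ and $y$ may be arbitrarily large compared with $t$.

**Lemma 4.2.** *For any $a$ as above, there are $C$ and $t_1$ such that, for all $t\ge t_1$, $s\ge0$ and $y\ge a$,*

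$$
\bigl|\overline F\bigl(y\vee(t-s)\bigr)-Q_t(s)\bigr|\le C\,(y+s)^p\,e^{sh(y)}\,h^p(t)\overline F(t).
$$

**Proof.** By (2.1) and Lemma 4.1(i), we can choose $t_1\ge a$ so that $th(t)\ge2$ and $h(t/2)\le3h(t)$ for $t\ge t_1$. Put $z=y\vee(t-s)$ and $u=(y+s)h(t)$. Since $z+s\ge t$, and $h\le h(y)$ on $[z,\infty)$,

$$
\overline F(z)=\overline F(z+s)\exp\Bigl(\int_z^{z+s}h\Bigr)\le e^{sh(y)}\overline F(t). \tag{4.2}
$$

If $u\le1$, then $y+s\le t/2$, so $z=t-s\ge t/2$. Since $h^p\overline F$ decreases on $[z,t]$, Taylor's formula and (4.1) give

$$
|\overline F(z)-Q_t(s)|\le s^p\max_{[z,t]}|\overline F{}^{(p)}|\le As^ph^p(z)\overline F(z)\le3^pA\,u^p\,\overline F(z).
$$

If $u>1$, we bound each term separately, using (4.1):

$$
|\overline F(z)-Q_t(s)|\le\overline F(z)+A\sum_{0\le j\le k}\frac{u^j}{j!}\,\overline F(t)\le u^p\bigl(\overline F(z)+3A\overline F(t)\bigr).
$$

In both cases (4.2) yields the result, with $C=3^pA+1$. ∎

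We will substitute $S_n$ for $s$, and

$$
M_n=\max(a,X_1,\ldots,X_n),\qquad M_0=a,
$$

for $y$. The last lemma controls the mean of the resulting factor

$$
W_n=(M_n+S_n)^p\,e^{S_nh(M_n)} .
$$

**Lemma 4.3.** *Let $\epsilon>0$. If $a$ is large enough, there is $B$ such that $EW_n\le Be^{\epsilon n}$ for all $n\ge0$.*

**Proof.** Put $Z_i=\exp\bigl(X_ih(a\vee X_i)\bigr)$. By Lemma 4.1(iii), $EZ_1$ and $E(X_1^pZ_1)$ are finite. As $a$ increases to infinity, $Z_1$ decreases to $1$. By dominated convergence, $1\le EZ_1\le e^{\epsilon/2}$ for $a$ large enough.

We have $M_n+S_n\le(n+1)M_n$, and $h(M_n)\le h(a\vee X_i)$ for $i\le n$. Therefore

$$
W_n\le(n+1)^p\,(a^p+X_1^p+\cdots+X_n^p)\,Z_1\cdots Z_n .
$$

By independence,

$$
EW_n\le(n+1)^p\bigl(a^p+nE(X_1^pZ_1)\bigr)e^{\epsilon n/2},
$$

and the right hand side is at most a constant times $e^{\epsilon n}$. ∎

**Proof of Theorem 2.1.** Fix $a$ and $B$ as in Lemma 4.3, with $\epsilon=\delta/2$, and let $n\ge1$. Since $F$ has no atom in $(a,\infty)$, on the event $M_n>a$ almost surely exactly one of $X_1,\ldots,X_n$ equals $M_n$. Symmetry and conditioning on $X_1,\ldots,X_{n-1}$ give the Asmussen–Kroese identity in the form

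$$
\begin{aligned}
P(S_n>t,\ M_n>a)&=nP(S_n>t,\ X_n>M_{n-1})\\
&=nE\,\overline F\bigl(M_{n-1}\vee(t-S_{n-1})\bigr).
\end{aligned}
$$

By the definition of a Laplace character, $EQ_t(S_{n-1})=\mathsf L_{F^{\star(n-1)},k}\overline F(t)$. Hence Lemmas 4.2 and 4.3 show that, for all $t\ge t_1$ and $n\ge1$,

$$
\bigl|P(S_n>t,\ M_n>a)-n\mathsf L_{F^{\star(n-1)},k}\overline F(t)\bigr|\le BC\,ne^{\epsilon n}\,h^p(t)\overline F(t).
$$

Multiply by $P(N=n)$ and sum over $n$. The event left out is $\{S_N>t,\ M_N=a\}$, on which $N>t/a$. By Markov's inequality,

$$
\bigl|\overline G(t)-EN\mathsf L_{F^{\star(N-1)},k}\overline F(t)\bigr|\le BC\,E(Ne^{\epsilon N})\,h^p(t)\overline F(t)+e^{-\delta t/a}\,Ee^{\delta N}.
$$

Both expectations on the right are finite. Since $h\to0$, we have $\log\overline F(t)=o(t)$, and moreover $h(t)\ge1/t$ ultimately. Thus $e^{-\delta t/a}=o\bigl(h^p(t)\overline F(t)\bigr)$. As $p=k+1$, the theorem is proved. ∎

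## References

H. Albrecher, C. Hipp, D. Kortschak (2010). Higher-order expansions for compound distributions and ruin probabilities with subexponential claims, *Scand. Actuar. J.*, 2010(2), 105–135.

S. Asmussen, D. Kortschak (2012). On error rates in rare event simulation with heavy tails, in *Proceedings of the 2012 Winter Simulation Conference*.

S. Asmussen, D. Kortschak (2015). Error rates and improved algorithms for rare event simulation with heavy Weibull tails, *Methodol. Comput. Appl. Probab.*, 17, 441–461.

S. Asmussen, D.P. Kroese (2006). Improved algorithms for rare event simulation with heavy tails, *Adv. Appl. Probab.*, 38, 545–558.

Ph. Barbe, W.P. McCormick (2004). Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications, arXiv:math/0412537.

Ph. Barbe, W.P. McCormick (2005). Asymptotic expansions for infinite weighted convolutions of light subexponential distributions, arXiv:math/0512141.

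Ph. Barbe, W.P. McCormick, C. Zhang (2006). Asymptotic expansions for distributions of compound sums of light subexponential random variables, arXiv:math/0604378.

N.H. Bingham, C.M. Goldie, J.L. Teugels (1989). *Regular Variation*, Cambridge University Press.

P. Embrechts, C.M. Goldie, N. Veraverbeke (1979). Subexponentiality and infinite divisibility, *Z. Wahrsch. verw. Geb.*, 49, 335–347.

L. Hernández, J. Tejero, A. Suárez, S. Carrillo-Menéndez (2012). Percentiles of sums of heavy-tailed random variables: beyond the single-loss approximation, arXiv:1203.2564.

E. Omey, E. Willekens (1987). Second-order behaviour of distributions subordinate to a distribution with finite mean, *Comm. Statist. Stoch. Models*, 3, 311–342.

E.J.G. Pitman (1980). Subexponential distribution functions, *J. Austral. Math. Soc. (A)*, 29, 337–347.
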